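# Structural Estimation of Markov Decision Processes without Planning: Polynomial-Time Guarantees and a Minimum-Phase Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a reward function from the trajectories of an agent who solves a high-dimensional, entropy-regularized control problem. Existing guarantees presuppose that the modeler can solve the agent's problem or learn the agent's policy, and both tasks can be intractable. We show that neither is needed when actions are continuous, the cost of effort is known, and the unknown reward depends on an output for which the system has a stable inverse (is *minimum phase*). The dynamics may be nonlinear, stochastic and unstable. Estimation then reduces exactly to one supervised learning problem over the reward class. For linearly parameterized rewards, one pass over $N$ demonstrations gives mean squared error $\mathcal O(1/N)$, in time polynomial in the dimension and the horizon. For linear systems we prove that the condition is the exact boundary of tractability. With discount factor $\gamma$, estimation takes polynomial time if the transfer matrix has full row rank on the disc $|\zeta|\le\gamma$. Otherwise it is as hard as deciding quadratic residuosity, even for a single parameter whose sign is determined by a constant number of demonstrations. This barrier disappears if the expert can be restarted.

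## 1 Introduction

This paper concerns the computational cost of inferring a decision maker's reward from observed states and actions. The problem is called structural estimation in econometrics and inverse reinforcement learning (IRL) in machine learning. The survey [1] names the curse of dimensionality as a foundational difficulty for both fields.

The classical estimators [2, 3] solve the agent's dynamic program at every trial parameter. Zeng, Hong and Garcia [4] replaced this inner loop by one policy improvement step and proved finite-time convergence. Their analysis assumes a uniformly accurate estimate of a soft Q-function at every step. The error of that estimate remains in the final bound, and the constants grow with the numbers of states and actions. They leave the dependence on dimension for future work (Remark 3 of [4]). Fast statistical rates in general state spaces have since been proved [5], for an estimator that still contains the inner problem. Resets to expert states reduce the inner problem to optimization over a policy class [6].

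A second family of methods, beginning with [7], avoids planning by learning the expert's policy or value function [8, 9, 10]. Recent versions fit the policy by score matching [11, 12]. These methods need the policy to be learnable, although a simple reward can induce a very complicated policy.

We therefore ask when a reward can be estimated in polynomial time with no planning oracle and no approximation of the policy or the value function.

Our positive result covers systems with continuous actions in which the payoff is an unknown function of an output, minus a known cost of effort. If the system has a stable inverse, we construct an explicit loss whose expectation is, up to constants, the squared error in the gradient of the reward (Theorem 1). This gives a global guarantee for nonlinear reward classes and a polynomial-time algorithm for linear ones (Theorem 2). To our knowledge, it is the first such guarantee for discounted, nonlinear stochastic systems. It applies to instances in which planning and imitation are both cryptographically hard (Proposition 1).

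We then show that the hypothesis cannot be weakened for linear systems. *Every* linear system without a stable inverse admits a reward that is statistically easy and computationally hard to estimate (Theorem 3). For example, let $\gamma\ge 1/2$. Rewards on the output $y_t=a_t-\frac12a_{t-1}$ can be estimated efficiently however complex the surrounding environment is. Rewards on $y_t=\frac12a_t-a_{t-1}$ cannot. Continuous actions are also essential (Proposition 2). Finally, the hardness is specific to passively observed data (Theorem 4).

The estimator combines two classical ideas. Euler equation methods [13] replace the agent's expectations by realized outcomes. Score matching [14] removes a normalizing constant through integration by parts. Its computational advantage for static exponential families was proved in [15], but noise and discounting take trajectory laws outside that setting. Euler equations and finite dependence have been used for discrete choice [16, 17], where they require choice probabilities. First-order conditions have been used in inverse optimal control, for nearly exact optimizers [18] or through a Laplace approximation [19]. Our lower bound uses the Goldwasser–Micali scheme [20] as an instance-dependent commitment [21]. It is a computational analogue of the observation that zeros of a moving average can hide an agent's information from the econometrician [22].

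Sec. 2 presents the model and Sec. 3 reformulates the estimation problem. Secs. 4 and 5 give the algorithm and its guarantees. Sec. 6 states the dichotomy. Sec. 7 treats state-only rewards and Sec. 8 treats restarts. The longer proofs are in the Appendix.

## 2 Background

### 2.1 Entropy-Regularized Control Model

The state consists of a physical part $s_t\in\mathbb R^d$ and a context $z_t$ in an arbitrary Borel space. The action consists of a continuous part $a_t\in\mathbb R^k$ and a discrete part $w_t$ in a finite nonempty set $\mathcal W(z_t)$. The context and the discrete action may be absent. The dynamics and the output are
$$
s_{t+1}=f(s_t,a_t)+\xi_{t+1},\qquad z_{t+1}\sim P(\cdot\mid z_t,w_t),\qquad y_t=o(s_t,a_t)\in\mathbb R^q, \tag{1}
$$
where the noise terms $\xi_t$ are i.i.d. and independent of all other sources of randomness.

The agent receives $r^*(y_t,z_t)-c(s_t,a_t,z_t,w_t)$ and discounts by $\gamma\in(0,1)$. The functions $f,o,c$ are known and are $C^1$ in $(s,a)$. A reference policy can be absorbed into the cost $c$. The reward $r^*$ is unknown, and is $C^1$ in $y$ with bounded gradient. The noise law and the kernel $P$ may be unknown.

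As in [3, 4], the expert follows $\pi^{\rm E}(a,w\mid s,z)=\exp(Q(s,a,z,w)-V(s,z))$, where
$$
\begin{aligned}
Q(s,a,z,w)&=r^*(o(s,a),z)-c(s,a,z,w)+\gamma\,\mathbb E\big[V(f(s,a)+\xi,z')\big],\\
V(s,z)&=\log\sum_{w\in\mathcal W(z)}\int \exp Q(s,a,z,w)\,da .
\end{aligned}\tag{2}
$$
We assume that $V$ and $Q$ are finite and measurable. The modeler observes i.i.d. expert trajectories, called demonstrations.

Unless it is fixed explicitly, the date $t$ is random and independent of the trajectory, with $\Pr(t=j)=(1-\gamma)\gamma^j$. The error of a candidate reward $r(y,z;\theta)$ is
$$
\mathcal E(\theta):=\mathbb E\,\big\|\nabla_y r(y_t,z_t;\theta)-\nabla_y r^*(y_t,z_t)\big\|^2 .
$$
For a linear model $r=\theta^\top\phi(y,z)$ with true parameter $\theta^*$, let $J:=\partial_y\phi(y_t,z_t)\in\mathbb R^{p\times q}$ and $\Sigma:=\mathbb E[JJ^\top]$. Then $\mathcal E(\theta)=(\theta-\theta^*)^\top\Sigma(\theta-\theta^*)$.

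### 2.2 Computational Effort of Planning and Imitation

A Blum integer $m$ is a product of two distinct primes congruent to $3$ modulo $4$. Let $\mathbb J$ be the group of units modulo $m$ with Jacobi symbol $1$, and let $\mathbb J^+:=\{e\in\mathbb J: e<m/2\}$. Our lower bounds use the worst-case form of a standard assumption [20].

**Quadratic residuosity (QR) assumption.** *No randomized polynomial-time algorithm decides whether $\omega$ is a square modulo $m$, with success probability at least $2/3$ for every Blum integer $m$ and every $\omega\in\mathbb J$.*

Consider the scalar system $s_{t+1}=y_t=a_t$ with $s_0=0$ and $r^*(y)=\theta^*y$. The context holds the date and the number $ue^2 \bmod m$, where $u\in\{\pm1\}$ and $e\in\mathbb J^+$ are uniform. This number determines $(u,e)$. At date $1$ the only feasible discrete action is $w_1=(u,e)$, and at other dates it is a dummy. The cost is $\frac12a^2-us\,\mathbf 1\{t=1\}$. Solving (2) gives
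$$
a_t\sim N\big(\theta^*+\gamma u\,\mathbf 1\{t=0\},\,1\big). \tag{3}
$$

**Proposition 1.** *Let $\theta^*=0$ in this example. Under the QR assumption, no polynomial-time algorithm with access to demonstrations can evaluate $Q$ with error below $\gamma$. Nor can it produce an efficiently samplable policy whose expected total variation distance from $\pi^{\rm E}$ at date $0$ is at most $\gamma/10$.*

Nevertheless, $\theta^*$ is the mean of $a_0-\gamma u$, and $u$ is observed at date $1$. The modeler cannot reproduce the expert's forecast, but can read the outcome from the data. The next section generalizes this observation.

## 3 Problem Reformulation in High-Dimensional State Space

Suppose that the output at date $t$ is changed slightly, and that later actions are adjusted to keep all later outputs as observed. The unknown reward then changes only at date $t$. Every other consequence passes through the known cost. We need the adjustments to grow more slowly than $\gamma^{-j}$.

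**Assumption 1 (Stable Inverse).** *There is a known $C^2$ map $\Psi(s,x)$, with $x=(y,\tilde y)\in\mathbb R^q\times\mathbb R^{k-q}$, such that $\Psi(s,\cdot)$ is a diffeomorphism of $\mathbb R^k$ and $o(s,\Psi(s,x))=y$. Let $F(s,x):=f(s,\Psi(s,x))$. There are $\kappa\ge1$ and $\rho\in(0,1)$ such that, along every path of $s_{t+1}=F(s_t,x_t)+\xi_{t+1}$,*
$$
\gamma^j\,\big\|\partial s_{t+j}/\partial y_t\big\|\le\kappa\rho^j,\qquad j\ge1 .
$$
*The derivative holds the noise and all other inputs of $F$ fixed.*

This is a discounted version of the minimum-phase condition of control theory [23]. It does not require the original system to be stable or fully actuated.

Define $x_t$ by $a_t=\Psi(s_t,x_t)$. In these coordinates the cost is
$$
\bar c(s,x,z,w):=c(s,\Psi(s,x),z,w)-\log|\det\partial_x\Psi(s,x)| .
$$
We write $\bar c_t$ and $F_t$ for evaluation at date $t$ of the demonstration.

**Assumption 2 (Moments).** *There is $L_c<\infty$ such that*
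$$
\sup_t\mathbb E\sup_{\|h\|\le1}\big\|\nabla_{s,x}\bar c\big((s_t,x_t)+h,z_t,w_t\big)\big\|^2\le L_c^2,
\qquad
\sup_t\mathbb E\sup_{\|h\|\le1}|V(s_t+h,z_t)|<\infty .
$$

The second bound does not enter any of our rates. Neither ergodicity nor smoothness of $V$ is assumed. Secs. 6 and 7 verify both assumptions from the primitives.

The *realized marginal cost* of the output at date $t$ is
$$
\Gamma_t:=\nabla_y\bar c_t+\sum_{j\ge1}\gamma^j\Big(\frac{\partial s_{t+j}}{\partial y_t}\Big)^{\!\top}\nabla_s\bar c_{t+j}. \tag{4}
$$
It is a known function of the demonstration. Let $\widehat\Gamma_t$ retain only the terms with $j<T$, and put $S:=\kappa L_c/(1-\rho)$. By Minkowski's inequality,
$$
\|\Gamma_t\|_{L^2}\le S,\qquad \|\widehat\Gamma_t\|_{L^2}\le S,\qquad \|\Gamma_t-\widehat\Gamma_t\|_{L^2}\le S\rho^T. \tag{5}
$$

**Lemma 1.** *Suppose Assumptions 1–2 hold. Let $X(s,x,z,w)\in\mathbb R^q$ be measurable and $C^1$ in $x$, with $X$ and $\partial_xX$ bounded. Then, at every fixed date $t$,*
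$$
\mathbb E\big[X_t^\top\nabla_y r^*(y_t,z_t)\big]=\mathbb E\big[X_t^\top\Gamma_t-\operatorname{div}_yX_t\big].
$$

The proof is in Appendix B. The right side involves no policy and no value function. This leads to the loss
$$
\ell(\theta):=\tfrac12\|\nabla_y r(y_t,z_t;\theta)\|^2-\Gamma_t^\top\nabla_y r(y_t,z_t;\theta)+\Delta_y r(y_t,z_t;\theta), \tag{6}
$$
where $\Delta_y$ is the Laplacian.

**Theorem 1.** *Suppose Assumptions 1–2 hold. For every candidate reward that is $C^2$ in $y$ with bounded gradient and Hessian,*
$$
\mathbb E[\ell(\theta)]=\tfrac12\,\mathcal E(\theta)-\tfrac12\,\mathbb E\|\nabla_y r^*(y_t,z_t)\|^2 .
$$

**Proof.** Apply Lemma 1 with $X=\nabla_yr(\cdot;\theta)$ and average over $t$. The last two terms of (6) have total expectation $-\mathbb E[\nabla_yr^\top\nabla_yr^*]$. Completing the square gives the claim. ∎

The expert's density of $x_t$ is positive everywhere. Hence $\mathcal E(\theta)=0$ forces $r(\cdot;\theta)-r^*$ to be constant in $y$ for almost every context. No other ambiguity from reward shaping remains.

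## 4 The Proposed Algorithm

The algorithm applies projected stochastic gradient descent to (6) over the unit ball $\Theta\subset\mathbb R^p$. Let $\widehat\ell$ denote (6) with $\widehat\Gamma_t$ in place of $\Gamma_t$.

**Backward Step.** Starting from $\Lambda_T=0$, compute
$$
\Lambda_j=\nabla_s\bar c_{t+j}+\gamma(\partial_sF_{t+j})^\top\Lambda_{j+1}\quad(j=T-1,\dots,1),\qquad
\widehat\Gamma_t=\nabla_y\bar c_t+\gamma(\partial_yF_t)^\top\Lambda_1 . \tag{7}
$$

**Reward Step.** Move against $g=\nabla_\theta\widehat\ell(\theta)$. For a linear model,
$$
g=J\big(J^\top\theta-\widehat\Gamma_t\big)+\Delta_y\phi(y_t,z_t). \tag{8}
$$

> **Algorithm 1 (Euler score matching).**
> **Input:** $\theta_0=0$, truncation length $T$, stepsizes $\alpha_i$.
> **For** $i=0,\dots,N-1$:
> 1. Draw a date $t$ and read dates $t,\dots,t+T-1$ of a new demonstration.
> 2. Compute $\widehat\Gamma_t$ by (7).
> 3. Set $\theta_{i+1}=\operatorname{Proj}_\Theta\big(\theta_i-\alpha_i\nabla_\theta\widehat\ell(\theta_i)\big)$.

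For a linear model, an iteration takes $\mathcal O(T)$ evaluations of known functions and $\mathcal O(Td^2+dq+pq)$ arithmetic operations.

## 5 Theoretical Analysis

**Assumption 3 (Smooth Reward Class).** *For $\theta\in\Theta$, the function $r(y,z;\theta)$ is $C^2$ in $y$ with bounded Hessian, and $\|\nabla_yr\|\le L$. Both $\nabla_yr$ and $\Delta_yr$ are $L$-Lipschitz in $\theta$.*

**Theorem 2.** *Suppose Assumptions 1–3 hold. Let $N\ge2$, $T\ge(\log N)/(1-\rho)$ and $G:=L(L+S+1)$.*

*(a) Let $\widehat\theta$ minimize the average of $\widehat\ell$ over $N$ demonstrations. Whether or not $r^*$ belongs to the reward class,*
$$
\mathbb E\,\mathcal E(\widehat\theta)\le\min_{\theta\in\Theta}\mathcal E(\theta)+C_0\,G\sqrt{p/N},
$$
*where $C_0$ is an absolute constant.*

*(b) Let the model be linear, with $\theta^*\in\Theta$. With $\alpha_i=1/(G\sqrt N)$, the average $\bar\theta$ of $\theta_0,\dots,\theta_{N-1}$ satisfies $\mathbb E\,\mathcal E(\bar\theta)\le 3G/\sqrt N$.*

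*(c) If in addition $\Sigma\succeq\lambda I$ with $\lambda>0$, then the stepsizes $\alpha_i=2/(\lambda(i+2))$ give*
$$
\mathbb E\|\theta_N-\theta^*\|^2\le\frac{5G^2}{\lambda^2N}.
$$

The proof is in Appendix C. In contrast with Theorem 1 of [4], there is no policy evaluation error and no factor that counts states or actions. The bounds apply to the reward itself.

**Remark 1.** For a nonlinear class, the minimization in (a) need not be convex. Part (a) is a reduction to supervised learning, while (b) and (c) also bound the running time. The constant $\lambda$ can be estimated from the data. It is small if some combination of features is nearly flat wherever the expert goes, which is a known limitation of score matching [24].

## 6 The Linear Dynamics Case

Fix a rational $\gamma$ and a *plant* $(A,B,C,D)$ with rational entries:
$$
s_{t+1}=As_t+Ba_t+\xi_{t+1},\qquad y_t=Cs_t+Da_t,\qquad s_0=0 .
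$$
Its impulse response is $H_0=D$ and $H_j=CA^{j-1}B$ for $j\ge1$. Its transfer matrix is $H(\zeta)=\sum_{j\ge0}H_j\zeta^j$. We adopt three normalizations.

- The spectral radius of $A$ is below $1$. A stabilizing feedback may be included in the plant.
- $D\ne0$. A delay common to all outputs is removed by using the predicted output, as in Sec. 7.
- No $\nu\ne0$ satisfies $\nu^\top H_j=0$ for all $j$. Outputs that the agent cannot influence belong in the context.

An *instance of size $n$* places this plant in an environment. It specifies the noise, the context process, feasible sets $\mathcal W(z)\subseteq\{0,1\}^n$, a cost $c=\frac12\|a\|^2+c_0(s,a,z,w)$, and features $\phi(y,z)\in\mathbb R^p$ with $p\le n$. We require $c_0$, its gradient, $\phi$ and its first two derivatives to be continuous and bounded in norm by $n$. We also require $\|\theta^*\|\le1$ and $\Sigma\succeq I/n$. The expert uses the unique bounded solution of (2).

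The estimator receives demonstrations. It also receives programs that simulate the environment, test feasibility and evaluate the functions above, in time polynomial in $n$ and the date. Real numbers are handled to polynomially many bits, and we suppress the resulting exponentially small errors.

**Theorem 3.** *For every such plant, the following dichotomy holds.*

*(a) Suppose $H(\zeta)$ has rank $q$ for all complex $|\zeta|\le\gamma$. Then, on every instance, Algorithm 1 attains $\mathbb E\|\theta_N-\theta^*\|^2\le\epsilon^2$ in expected time polynomial in $n$ and $1/\epsilon$.*

*(b) Suppose $H(\zeta)$ has rank less than $q$ for some $|\zeta|\le\gamma$. Under the QR assumption, no estimator with polynomial expected running time finds $\theta^*$ with probability $2/3$ on all instances with $p=1$ and $\theta^*\in\{-1,1\}$.*

*In the hard instances of (b), the plant is noiseless, the context is exogenous, and $\phi$ depends only on the output and the date. With unlimited computation, a constant number of demonstrations suffices.*

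The proof is in Appendix D. The idea of (b) is as follows. A zero of $H$ provides a weighted sum of future outputs that depends on the first action and on no later action. A reward proportional to this sum affects behavior only through the expert's *forecast* of the factor of proportionality. The data reveal the realized factor. They do not reveal which part of it the expert could foresee, and deciding this can be computationally hard.

Part (a) has no analogue for discrete choice, even when $H\equiv1$.

**Proposition 2.** *Let $s_{t+1}=y_t=a_t$, with $a_t$ restricted to $\{-1,1\}$. Under the QR assumption, no polynomial-time estimator finds the sign of $\theta^*$ with probability $2/3$ on all instances with $\phi=y\,\mathbf 1\{t=0\}$ and $|\theta^*|=\frac\gamma2\log2$. In the hard instances, a constant number of demonstrations suffices with unlimited computation.*

## 7 The Case of State-only Rewards

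State-only rewards are recommended in [4] because they transfer across environments. They can also be computationally easier to estimate.

Suppose that there is no context and the payoff is $\tilde r(s_t)-c(s_t,a_t)$. Subtracting $\tilde r$ from $V$ shows that the expert's policy is that of model (2) with
$$
y=f(s,a),\qquad r(y)=\gamma\,\mathbb E\,\tilde r(y+\xi).
$$
If the noise can be sampled, this expectation need not be computed. We replace it in (6) and (8) by a random draw, with independent draws in the two factors of the quadratic term. If the class for $\tilde r$ satisfies Assumption 3, this preserves all expectations and bounds in the proof of Theorem 2.

**Corollary 1.** *Let $s_{t+1}=f_0(s_t)+a_t+\xi_{t+1}$, where $f_0$ is $C^2$ and $L_f$-Lipschitz. Let $c=\frac12\|a\|^2$, and let $\tilde r^*$ be bounded and $C^1$ with bounded gradient. Then Assumptions 1–2 hold, with $S$ polynomial in $d$, $L_f$, $\|\tilde r^*\|_\infty$ and $1/(1-\gamma)$. Moreover,*
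$$
\Gamma_t=a_t-\gamma\,\partial f_0(s_{t+1})^\top a_{t+1}.
$$

**Proof.** Take $\Psi(s,y)=y-f_0(s)$. Then $F(s,y)=y$, so Assumption 1 holds with $\kappa=2$ and $\rho=1/2$. Since $\bar c=\frac12\|y-f_0(s)\|^2$, formula (4) gives $\Gamma_t$. Within unit distance of $(s_t,y_t)$ we have $\|\nabla\bar c\|\le(1+L_f)(\|a_t\|+1+L_f)$. Lemma 2 in Appendix A now gives Assumption 2. ∎

Two consecutive periods of each demonstration therefore suffice, even when $f_0$ is chaotic.

Mechanical systems give further examples. Suppose that positions and velocities satisfy $\mathsf p_{t+1}=\mathsf p_t+\mathsf v_{t+1}$, and that the planned next velocity is a smoothly invertible function of the torque. If $y$ is the planned next position, then $F=(y,\,y-\mathsf p)$. If $y$ is the planned next velocity, then $F=(\mathsf p+y,\,y)$. Assumption 1 holds in both cases.

**Corollary 2.** *Let $A$ be stable and $(A,B)$ controllable, and adopt the QR assumption. For the state output $y=As+Ba$, estimation takes polynomial time if and only if $\operatorname{rank}B=d$. For the state-action output $y=(s,a)$, it never does.*

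**Proof.** Controllability gives the third normalization of Sec. 6. In the first case $H(\zeta)=(I-\zeta A)^{-1}B$. In the second, $H(0)$ has a zero row. Apply Theorem 3. ∎

## 8 Extension to Demonstrations with Restarts

Suppose that the modeler may set $(s,a,z,w)$ and watch the expert continue from there. Keep the instances of Sec. 6, and define
$$
U_t:=\sum_{j\ge0}\gamma^j\,\partial_y\phi(y_{t+j},z_{t+j})H_j,\qquad
\bar U(s,a,z,w):=\mathbb E\big[U_t\mid (s_t,a_t,z_t,w_t)=(s,a,z,w)\big].
$$
Thus $\bar U$ is the expected marginal effect of the action on the discounted features, with later actions held fixed.

**Theorem 4.** *For every plant of Sec. 6 there is an estimator, using one restart per demonstration, with the following property. On every instance with $\mathbb E[\bar U_t\bar U_t^\top]\succeq I/n$, it attains $\mathbb E\|\widehat\theta-\theta^*\|^2\le\epsilon^2$ in expected time polynomial in $n$ and $1/\epsilon$. The hard instances of Theorem 3(b) satisfy this condition.*

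The proof is in Appendix E. Under the QR assumption, restarts therefore give a superpolynomial computational advantage for every plant in case (b).

## 9 Conclusions

Estimating an agent's reward can be much easier than computing or imitating the agent's behavior. With continuous actions, a known cost of effort and a stable inverse, the nested estimation problem reduces to one supervised objective. For linear plants, the zeros of the transfer matrix determine exactly when polynomial-time estimation from passive data is possible.

The converse is a worst-case statement under a cryptographic assumption. It is proved only for linear plants, and its instances use a large discrete action set. A converse for nonlinear systems remains open, as does the treatment of nonsmooth contact dynamics. We have not evaluated the algorithm numerically.

# Appendix

## A Auxiliary Lemmas

**Lemma 2.** *Let $c=\frac12\|a\|^2+c_0$, with $|c_0|\le n$, $|r^*|\le n$ and $|\mathcal W(z)|\le2^n$. Then (2) has a unique bounded solution $V$, and for every $t$,*
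$$
\|V\|_\infty\le\frac{3n+k}{1-\gamma},\qquad \mathbb E\|a_t\|^2\le8(2n+\|V\|_\infty)+2k .
$$

**Proof.** The soft Bellman operator is a $\gamma$-contraction in the supremum norm. It maps $0$ to a function bounded by $2n+n\log2+\frac k2\log2\pi\le3n+k$. This proves the claims about $V$.

Put $B_0=2n+\|V\|_\infty$. Given $(s,z,w)$, the density of $a$ is at most $\exp(2B_0)$ times the standard normal density. Hence $\mathbb E\exp(\|a_t\|^2/4)\le2^{k/2}\exp(2B_0)$, and Jensen's inequality completes the proof. ∎

For $\omega\in\mathbb J$ and $e\in\mathbb J^+$, define commitments modulo $m$ by
$$
\operatorname{com}_\omega(1,e):=e^2,\qquad \operatorname{com}_\omega(-1,e):=\omega e^2 .
$$
A preimage of a commitment is called an *opening*. Membership in $\mathbb J^+$ can be tested, and uniform elements can be sampled, without factoring $m$.

**Lemma 3.** *Exactly one of $\omega$ and $-\omega$ is a square. If $\omega$ is not a square, then $\operatorname{com}_\omega$ is a bijection onto $\mathbb J$. If $\omega$ is a square, then every value of $\operatorname{com}_\omega$ has exactly two openings, one with each sign.*

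**Proof.** Since $-1$ is a non-square modulo both primes, $\mathbb J$ is the disjoint union of the squares and their negatives. Each square has four roots. Exactly two of them lie in $\mathbb J$, and these are negatives of each other. So squaring is a bijection from $\mathbb J^+$ onto the squares. Multiplication by $\omega$ permutes the squares if $\omega$ is a square, and otherwise maps them onto their complement in $\mathbb J$. ∎

## B Proof of Lemma 1

Substituting $a=\Psi(s,x)$ in (2) gives $V(s,z)=\log\sum_w\int\exp\bar Q(s,x,z,w)\,dx$, where
$$
\bar Q(s,x,z,w)=r^*(y,z)-\bar c(s,x,z,w)+\gamma\,\mathbb E\big[V(F(s,x)+\xi,z')\big].
$$
The expert's density of $(x,w)$ is $\exp(\bar Q-V)$.

Let $s'$ be any state. Let $\Phi$ be an orientation-preserving diffeomorphism of $\mathbb R^k$, which may depend on $w$. A second change of variables gives
$$
\exp\big(V(s',z)-V(s,z)\big)=\mathbb E\Big[\exp\big(\bar Q(s',\Phi(x),z,w)-\bar Q(s,x,z,w)\big)\det\partial\Phi(x)\Big],
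$$
where $(x,w)$ is the expert's action at $(s,z)$. By Jensen's inequality,
$$
V(s',z)-V(s,z)\ge\mathbb E\big[\bar Q(s',\Phi(x),z,w)-\bar Q(s,x,z,w)+\log\det\partial\Phi(x)\big] \tag{9}
$$
whenever the integrand is integrable.

Rescale $X$ so that $\|X\|\le1$ and $\|\partial_xX\|\le1$. For $|\eta|<1/2$, the map $\Phi_\eta(x)=x+\eta(X,0)$ is a diffeomorphism with Jacobian determinant $\det(I+\eta\,\partial_yX)>0$.

Define a perturbed path with the same noise, contexts and discrete actions as the demonstration:
$$
s^\eta_t=s_t,\qquad x_t^\eta=\Phi_\eta(x_t),\qquad x^\eta_i=x_i\ \ (i>t),\qquad s^\eta_{i+1}=F(s_i^\eta,x_i^\eta)+\xi_{i+1}\ \ (i\ge t).
$$
Assumption 1 gives $\|s^\eta_{t+j}-s_{t+j}\|\le\kappa(\rho/\gamma)^j|\eta|$.

This bound may grow with $j$, so we stop the comparison at a date that depends on $\eta$. Choose $\beta$ with $\max\{1,\rho/\gamma\}<\beta<1/\gamma$. Let $n_\eta$ be the largest integer with $\kappa\beta^{n_\eta}|\eta|\le1$. The two paths are within unit distance through date $t+n_\eta$. As $\eta\to0$,
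$$
n_\eta\to\infty,\qquad \gamma^{n_\eta}/|\eta|\le\kappa\beta(\gamma\beta)^{n_\eta}\to0. \tag{10}
$$

Let $\delta V_j$ and $\delta\bar c_j$ be the perturbed values of $V$ and $\bar c$ at date $t+j$, minus the original values. By Assumption 2, they are bounded in $L^1$ uniformly over $j\le n_\eta$.

Apply (9) conditionally on the history up to the current state. At date $t$ use $\Phi_\eta$, and at later dates use the identity. Later outputs are unchanged, so $r^*$ appears only at date $t$. We obtain
$$
\begin{aligned}
0&\ge\mathbb E\big[r^*(y_t+\eta X_t,z_t)-r^*(y_t,z_t)+\log\det(I+\eta\,\partial_yX_t)-\delta\bar c_0\big]+\gamma\,\mathbb E\,\delta V_1,\\
\mathbb E\,\delta V_j&\ge-\mathbb E\,\delta\bar c_j+\gamma\,\mathbb E\,\delta V_{j+1},\qquad 1\le j<n_\eta .
\end{aligned}
$$
Chaining these inequalities and using (10) gives
$$
\mathbb E\big[r^*(y_t+\eta X_t,z_t)-r^*(y_t,z_t)+\log\det(I+\eta\,\partial_yX_t)\big]-\sum_{j<n_\eta}\gamma^j\,\mathbb E\,\delta\bar c_j\le o(|\eta|). \tag{11}
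$$

For $j<n_\eta$, the quantity $\gamma^j|\delta\bar c_j|/|\eta|$ is at most $\kappa\rho^j$ times the local supremum of $\|\nabla\bar c\|$ in Assumption 2. We may therefore apply dominated convergence jointly to the sum and the expectation. The left side of (11), divided by $\eta$, converges to
$$
\mathbb E\big[X_t^\top\nabla_yr^*(y_t,z_t)+\operatorname{div}_yX_t-X_t^\top\Gamma_t\big].
$$
Since (11) holds for both signs of $\eta$, this limit is zero. ∎

## C Proof of Theorem 2

**Part (a).** We use a standard maximal inequality [25, Example 19.7 and Corollary 19.35]. Let $h_\theta$ be indexed by the unit ball of $\mathbb R^p$, with $h_0=0$ and $|h_\theta-h_{\theta'}|\le Z\|\theta-\theta'\|$. Then the expected uniform deviation of an $N$-sample mean from its expectation is at most an absolute constant times $\|Z\|_{L^2}\sqrt{p/N}$.

Take $h_\theta=\widehat\ell(\theta)-\widehat\ell(0)$ and $Z=L(L+\|\widehat\Gamma_t\|+1)$. By (5), we have $\|Z\|_{L^2}\le G$ and
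$$
|\mathbb E\widehat\ell(\theta)-\mathbb E\ell(\theta)|\le LS\rho^T\le G/N .
$$
The excess population loss of $\widehat\theta$ is at most twice the sum of this bias and the uniform deviation. Theorem 1 converts this into the stated bound.

**Part (b).** Lemma 1, applied to each row of $J$, gives $\mathbb E[J\Gamma_t-\Delta_y\phi]=\Sigma\theta^*$. Hence the direction (8) satisfies
$$
\mathbb E[g\mid\theta_i]=\Sigma(\theta_i-\theta^*)+\mathsf b,\qquad\|\mathsf b\|\le G/N,\qquad\mathbb E[\|g\|^2\mid\theta_i]\le G^2 .
$$
Let $d_i:=\mathbb E\|\theta_i-\theta^*\|^2$. Projection is nonexpansive, so
$$
d_{i+1}\le d_i-2\alpha_i\,\mathbb E\,\mathcal E(\theta_i)+2\alpha_i\frac GN\,\mathbb E\|\theta_i-\theta^*\|+\alpha_i^2G^2. \tag{12}
$$
Sum (12) with the constant stepsize, using $d_0\le1$ and $\|\theta_i-\theta^*\|\le2$. This gives
$$
\frac1N\sum_{i<N}\mathbb E\,\mathcal E(\theta_i)\le \frac G{\sqrt N}+\frac{2G}N .
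$$
Convexity of $\mathcal E$ proves (b).

**Part (c).** In (12), use $\mathcal E(\theta)\ge\lambda\|\theta-\theta^*\|^2$ and $2(G/N)\|\theta-\theta^*\|\le\lambda\|\theta-\theta^*\|^2+G^2/(\lambda N^2)$. With the stated stepsizes,
$$
(i+1)(i+2)\,d_{i+1}\le i(i+1)\,d_i+\frac{2(i+1)G^2}{\lambda^2N^2}+\frac{4G^2}{\lambda^2}.
$$
Summing over $i<N$ yields
$$
d_N\le \frac{G^2}{\lambda^2N^2}+\frac{4G^2}{\lambda^2(N+1)}\le\frac{5G^2}{\lambda^2N}.\qquad∎
$$

## D Proof of Theorem 3

In this appendix and the next, constants may depend on the plant and on $\gamma$.

### D.1 Proof of Part (a)

Since $D=H(0)$ has full row rank, it has a right inverse $D^+$. Let the columns of $D_\perp$ form a basis of $\ker D$. For a matrix $K$ to be chosen, define
$$
\Psi(s,y,\tilde y)=D^+(y-Cs)+D_\perp(\tilde y+Ks),\qquad A_1=A-BD^+C,\qquad B_1=BD_\perp .
$$
Then $\partial s_{t+j}/\partial y_t=(A_1+B_1K)^{j-1}BD^+$.

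By the pole-shifting theorem and the Hautus lemma [26], there is a $K$ for which every nonzero eigenvalue $\sigma$ of $A_1+B_1K$ is uncontrollable. This means that $v^\top A_1=\sigma v^\top$ and $v^\top B_1=0$ for some complex $v\ne0$.

Suppose such an eigenvalue has $|\sigma|\ge1/\gamma$, and put $\nu^\top=v^\top BD^+$. Since $I-D^+D$ maps into $\ker D$, we have
$$
v^\top B=\nu^\top D,\qquad v^\top(\sigma I-A)=-\nu^\top C .
$$
The matrix $\sigma I-A$ is invertible, so $\nu\ne0$. Moreover,
$$
\nu^\top H(1/\sigma)=\nu^\top D+\nu^\top C(\sigma I-A)^{-1}B=\nu^\top D-v^\top B=0 .
$$
This contradicts the hypothesis. Hence $A_1+B_1K$ has spectral radius below $1/\gamma$, and Assumption 1 holds with constant $\kappa$ and $\rho$. By continuity, $K$ can be taken rational.

Within unit distance of the demonstration, $\|\nabla\bar c\|=\mathcal O(\|a_t\|+n)$. Lemma 2 gives Assumption 2 with $L_c=\mathcal O(n)$. Assumption 3 holds with $L=\mathcal O(n)$. Theorem 2(c) with $\lambda=1/n$ shows that $N=\mathcal O(n^6/\epsilon^2)$ and $T=\mathcal O(\log N)$ suffice. ∎

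### D.2 Proof of Part (b)

Given a Blum integer $m$ and $\omega\in\mathbb J$, we construct an instance of size polynomial in $\log m$.

**Step 1: Weights that isolate the first action.** Choose $|\zeta|\le\gamma$ and a complex $\nu\ne0$ with $\nu^\top H(\zeta)=0$. The plant is rational, so both can be taken algebraic and hence efficiently computable. With the convention $0^0=1$, set
$$
l_j^\top:=\sum_{i\ge0}\zeta^i\nu^\top H_{i+j}.
$$
Then $l_0=0$. Since $\nu^\top H_j=l_j^\top-\zeta l_{j+1}^\top$, the third normalization shows that some $l_j$ is nonzero. Let $t_0\ge1$ be the first such index. After multiplying $\nu$ by $\sqrt{-1}$ if necessary, we have $l:=\operatorname{Re}l_{t_0}\ne0$.

Define $\mu_t=0$ for $t<t_0$, and $\mu_t=\gamma^{-t}\operatorname{Re}(\zeta^{t-t_0}\nu)$ for $t\ge t_0$. This sequence is bounded because $|\zeta|\le\gamma$. It satisfies
$$
\sum_{j\ge0}\gamma^{j}\mu_{t+j}^\top H_j=l^\top\,\mathbf 1\{t=0\}. \tag{13}
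$$
Indeed, $\gamma^t$ times the left side is $\operatorname{Re}l_{t_0-t}^\top$ for $t\le t_0$, and $\operatorname{Re}(\zeta^{t-t_0}l_0^\top)$ for $t>t_0$.

**Step 2: Context and discrete action.** Draw signs $u,v$ and elements $e_1,e_2\in\mathbb J^+$ uniformly and independently. The context holds the date and the two commitments
$$
\operatorname{com}_\omega(u,e_1),\qquad\operatorname{com}_{-\omega}(v,e_2).
$$
By Lemma 3, the pair has exactly two joint openings, and they are equally likely. If $\omega$ is not a square, they agree in $u$ and differ in $v$. If $\omega$ is a square, they agree in $v$ and differ in $u$.

At date $t_0$, a fresh fair sign is appended to the context. From that date on, the only feasible $w$ is the joint opening whose product $uv$ equals this sign. Before $t_0$, the only feasible $w$ is a dummy.

From now on, $(u,v,e_1,e_2)$ denotes the feasible opening. It is again uniform. The entire process $(z_t,w_t)$ can therefore be simulated by drawing this opening first and appending $uv$ at date $t_0$. Put
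$$
b:=\frac{u+v}2,\qquad b':=\frac{v-u}2 .
$$

**Step 3: Reward and cost.** The feature may not read $w$, so we make the output display $b$.

Fix a rational $a^\circ$ with $\|Da^\circ\|\ge1$. Construct a noiseless trajectory $(\bar s_t,\bar a_t,\bar y_t)$ from $\bar s_0=0$ as follows. Set $\bar a_t=0$ for $t<t_0$. Afterwards choose $\bar a_t=\pm a^\circ$ to maximize $\|C\bar s_t+D\bar a_t\|$. This trajectory is bounded, and $\|\bar y_t\|\ge1$ for $t\ge t_0$.

Fix a rational $R\ge\sum_j\|H_j\|$ and let $M=4R$. Let $\psi$ be a standard smooth cutoff that equals $1$ on $\|y\|\le R$ and $0$ on $\|y\|\ge2R$. Let $\chi$ be the probability density on the unit ball of $\mathbb R^k$ that is proportional to $\exp(-1/(1-\|a\|^2))$. With $\varepsilon=1/m$, define
$$
\begin{aligned}
\phi(y,z)&=\mu_t^\top y\,\big[\psi(y-M\bar y_t)-\psi(y+M\bar y_t)\big],\\
c(s,a,z,w)&=-b'\mu_t^\top y\;\psi(y-Mb\bar y_t)-\log\big[\chi(a-Mb\bar a_t)+\varepsilon\exp(-\|a\|^2/2)\big].
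\end{aligned}
$$
Here $y=Cs+Da$, and $b,b'$ are read from $w$. They are not needed before $t_0$, when $\mu_t$ and $\bar a_t$ vanish.

The feature and its first two derivatives are bounded by a constant. The function $c_0=c-\frac12\|a\|^2$ is $\mathcal O(\log m)$. Its gradient is $\mathcal O(\log^2m)$. To see this, write $\tau=1/(1-\|a\|^2)$ on the support of $\chi$. Then $\|\nabla\chi\|\le2\tau^2\chi$, and
$$
\frac{\tau^2\chi}{\chi+\varepsilon}\le\min\big\{\tau^2,\ \mathcal O(m\tau^2\exp(-\tau))\big\}=\mathcal O(\log^2m).
$$
All the required programs can be written from $(m,\omega)$ in polynomial time.

**Step 4: Reduction to $\varepsilon=0$.** Call the model with $\varepsilon=0$ the *ideal model*. In both models, the Bellman operator has the form
$$
V\mapsto\log\int\exp\big(\text{bounded payoff}+\gamma\,\mathbb EV\big)\,d\pi_0 .
$$
The bounded payoff is the same in both. In the ideal model, $\pi_0$ is a probability measure. In the actual model, a measure of mass $\mathcal O(\varepsilon)$ is added to it.

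Both fixed points are therefore bounded by a constant. On functions with this bound, the two operators differ by $\mathcal O(\varepsilon)$. By contraction, so do the fixed points. It follows that the two policies are within $\mathcal O(\varepsilon)$ in total variation at every state. The laws of any $N'$ observed periods thus differ by $\mathcal O(N'/m)$.

**Step 5: Solution of the ideal model.** Here $\|a_t-Mb\bar a_t\|\le1$, so $\|y_t-Mb\bar y_t\|\le R$. On reachable states we therefore have $\phi=b\,\mu_t^\top y$ and $\nabla_y\phi=b\mu_t$. The payoff is
$$
\log\chi(a-Mb\bar a_t)+\Xi\,\mu_t^\top y,\qquad 
\Xi:=b'+\theta^*b=\begin{cases}v,&\theta^*=1,\\-u,&\theta^*=-1.\end{cases}
$$
Some $\mu_t$ is nonzero by (13), and $\mathbb Eb^2=1/2$. So $\Sigma$ is bounded below by a positive constant. By Step 4, this also holds in the actual model for large $m$.

Let $\bar\Xi(z_t):=\mathbb E[\Xi\mid z_t]$. This is a martingale, and it equals $\Xi$ whenever $\mu_t\ne0$. Put $\Pi_t^\top:=\sum_{j\ge0}\gamma^j\mu_{t+j}^\top CA^j$. On the reachable states, consider the functions
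$$
V(s,z)=\bar\Xi(z)\,\Pi_t^\top s+h(z),\qquad h\text{ bounded}.
$$
These functions are bounded and form a closed set in the supremum norm. Using one of them as the continuation value, (13) gives
$$
Q=\log\chi(a-Mb\bar a_t)+\bar\Xi(z)\,\Pi_t^\top s+\bar\Xi(z)\,l^\top a\,\mathbf 1\{t=0\}+\gamma\,\mathbb E[h(z')\mid z].
$$
The Bellman operator thus preserves this set, so its fixed point belongs to it. The expert's action densities are
$$
a_0\ \sim\ \text{const}\cdot\chi(a)\exp\big(\bar\Xi(z_0)\,l^\top a\big),\qquad a_t\ \sim\ \chi(a-Mb\bar a_t)\quad(t\ge1). \tag{14}
$$

**Step 6: The reduction.** Define $\theta_\omega=1$ if $\omega$ is not a square, and $\theta_\omega=-1$ if it is.

If $\theta^*=\theta_\omega$, then $\Xi$ is, up to sign, the committed sign that $z_0$ leaves undetermined. Hence $\bar\Xi(z_0)=0$. By (14), an ideal demonstration is generated by simulating $(z_t,w_t)$ as in Step 2 and drawing each $a_t$ from $\chi(\cdot-Mb\bar a_t)$. This procedure takes polynomial time and does not depend on whether $\omega$ is a square.

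Run a putative estimator on these simulated demonstrations. Stop it after $100$ times its polynomial bound on expected running time. By Markov's inequality and Step 4, it returns $\theta_\omega$ with probability at least $2/3-1/100-o(1)$. A majority vote over repetitions decides whether $\omega$ is a square, which contradicts the QR assumption.

Finally, if $\theta^*=-\theta_\omega$, then $\bar\Xi(z_0)=\pm1$. By (14), the law of $a_0$ given $z_0$ is then at a constant total variation distance from $\chi$. A likelihood ratio test therefore finds $\theta^*$ from a constant number of demonstrations. ∎

## E Proof of Theorem 4

**A moment identity.** Let $\Gamma^0_t$ be the derivative of $\sum_j\gamma^jc_{t+j}$ with respect to $a_t$, with later actions held fixed. Regard the action itself as the output, the reward as zero, and $c-\theta^{*\top}\phi$ as the cost. Assumption 1 holds for this description because $A$ is stable. Assumption 2 follows from Lemma 2. For every bounded field $X$ with bounded continuous derivative in $a$, Lemma 1 gives
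$$
\mathbb E\big[X_t^\top(U_t^\top\theta^*-\Gamma^0_t)+\operatorname{div}_aX_t\big]=0. \tag{15}
$$

**Regularity of $\bar U$.** Choose a norm in which $A$ is a contraction. Value iteration shows that $V$ is $\mathcal O(n)$-Lipschitz in $s$. The same then holds for $\log\pi^{\rm E}$, uniformly in the action.

Start two continuations from actions $a$ and $a'$ at the same $(s,z,w)$. Use common noise and couple the later actions maximally. While the later actions agree, we keep the contexts equal, and the states after $j$ periods differ by $A^{j-1}B(a-a')$. Summing over $j$, the probability that the later actions ever disagree is $\mathcal O(n)\|a-a'\|$.

If they always agree, the two values of $U$ differ by $\mathcal O(n)\|a-a'\|$. In every case $\|U\|=\mathcal O(n)$. Hence $\bar U$ is $\mathcal O(n^2)$-Lipschitz in $a$.

Let $\varsigma\sim N(0,I_k)$ and $\bar U^\eta(s,a,z,w):=\mathbb E\,\bar U(s,a+\eta\varsigma,z,w)$. Then $\Sigma_\eta:=\mathbb E[\bar U^\eta_t\bar U_t^\top]$ is within $\mathcal O(n^3\eta)$ of $\mathbb E[\bar U_t\bar U_t^\top]$. Take $\eta$ to be a small constant times $n^{-4}$. Then $\delta^\top\Sigma_\eta\delta\ge\|\delta\|^2/(2n)$ for all $\delta$.

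**The estimator.** From a demonstration, compute $U_t$ and $\Gamma^0_t$. Restart the expert at $(s_t,a_t+\eta\varsigma,z_t,w_t)$ and compute the corresponding matrix $U'$. Use the direction
$$
g=U'\big(U_t^\top\theta-\Gamma_t^0+\varsigma/\eta\big).
$$
Given the demonstration, $U'$ has mean $\bar U^\eta_t$. By Gaussian integration by parts, $U'\varsigma/\eta$ has mean equal to the row-wise divergence of $\bar U_t^\eta$. Applying (15) to each row of $\bar U^\eta$ gives $\mathbb Eg=\Sigma_\eta(\theta-\theta^*)$.

The second moment of $g$ is polynomial in $n$. Truncating both trajectories $\mathcal O(\log(nN))$ periods after date $t$ creates a bias of at most $1/N$. The proof of Theorem 2(c) uses only these properties and the lower bound on the quadratic form. It therefore applies with $\lambda=1/(2n)$.

**The hard instances.** In the ideal model, (13) gives $U_0=b\,l^\top$, and $|\mathbb E[b\mid z_0]|=1/2$. Since $U_0$ is a discounted sum of bounded terms, Step 4 of Appendix D.2 yields
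$$
\mathbb E[\bar U_t\bar U_t^\top]\ge(1-\gamma)\|l\|^2/4-\mathcal O(1/m)
$$
in the actual model. ∎

## F Proofs of Propositions 1 and 2

**Proof of Proposition 1.** By Lemma 3, the number $ue^2=\operatorname{com}_{-1}(u,e)$ is uniform on $\mathbb J$, and it is a square exactly when $u=1$. Demonstrations can be simulated by drawing $(u,e)$ first and using (3).

At date $0$, the values of $Q$ at $a=1$ and $a=-1$ differ by $2\gamma u$. Evaluating them with error below $\gamma$ at the context $\omega$ therefore decides whether $\omega$ is a square.

Now suppose that an accurate policy can be learned. Sample its action at the context $u'\omega e^2$, where $u'$ and $e$ are fresh and uniform. This context is uniform on $\mathbb J$. The sign of the action equals its committed sign with probability at least
$$
\Pr\big(N(\gamma,1)>0\big)-\gamma/10\ge1/2+\gamma/5 .
$$
Multiplying by $u'$ gives a guess for the committed sign of $\omega$. A majority vote over independent repetitions contradicts the QR assumption. ∎

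**Proof of Proposition 2.** Let the context hold the date and two independent uniform commitments, made with $\operatorname{com}_{i\omega}$ for $i=\pm1$. At date $1$, a feasible $w$ consists of an index $i$ and an opening of commitment $i$. Its cost is $\log m$ if $i\ne s_1$, and $0$ otherwise. At other dates, $w$ is a dummy and the cost is constant.

Let $n_i$ be the number of openings of commitment $i$. By Lemma 3, the ratio $n_1/n_{-1}$ is $2$ if $\omega$ is a square and $1/2$ otherwise. Up to an additive constant, the value at date $1$ is $\log(n_{s_1}+n_{-s_1}/m)$. The log-odds of $a_0=1$ are therefore
$$
2\theta^*+\gamma\log(n_1/n_{-1})+\mathcal O(1/m).
$$

Take $\theta^*=-\frac\gamma2\log(n_1/n_{-1})$. Up to total variation $\mathcal O(1/m)$, all actions $a_t$ are then independent fair signs, and $w_1$ is a uniform opening of commitment $a_0$. This opening has the same conditional law as the one used to generate the commitment. Demonstrations can thus be simulated from $(m,\omega)$, and the sign of $\theta^*$ reveals whether $\omega$ is a square.

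For the opposite sign of $\theta^*$, the log-odds are $\pm2\gamma\log2+\mathcal O(1/m)$. An estimator that can factor $m$ therefore needs only a constant number of demonstrations. ∎
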